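\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\rad}{rad}

\begin{document}
\title[List Reconstruction of Permutations]{The List Reconstruction of Permutations under Hamming Metric with $r$ Errors and Length at Least $Cr^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a permutation on $n$ letters is read several times, with at most $r$ Hamming errors in each read. The number of distinct reads needed to leave fewer than $m$ candidates is $N_m(n,r)+1$, where $N_m(n,r)$ is the largest size of an intersection of $m$ balls of radius $r$ with distinct centers. Earlier work treats $m=2$.

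For $r\ge4$ and $n\ge Cr^2$, where $C$ is a large absolute constant, we determine $N_m(n,r)$ exactly for every $m$ from $3$ up to the size of a ball of radius $r-2$. An optimal set of centers is an initial segment of the simplicial order on supports, as in Harper's theorem for the cube. This choice of centers can fail when $n\le(1-\varepsilon)r^2$. For fixed $r\ge5$ and large $n$, it follows that order $n^{r-2}$ reads remain necessary for lists of up to $\binom n2$ candidates, while order $n^{r-3}$ reads suffice for $\binom n2+1$ candidates.
\end{abstract}
\maketitle

\section{Introduction and Results}

In Levenshtein's reconstruction problem \cite{Lev}, a receiver obtains several distinct corrupted versions of one word, called reads, and has to identify the word. If there are too few reads, the receiver can only produce a list of candidates. For permutations under the Hamming metric, let $N_m(n,r)$ be the largest size of an intersection of $m$ balls of radius $r$ in $S_n$ with distinct centers. Then $N_m(n,r)+1$ reads always leave at most $m-1$ candidates, and $N_m(n,r)$ reads may leave $m$.

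The case of unique reconstruction, $N(n,r):=N_2(n,r)$, has been studied by Wang, Fu and Konstantinova \cite{WFK}, who settled it for $r\le4$ and for $n$ large in terms of $r$; see also \cite{WK}. Abdollahi et al.\ \cite{A} found $N(n,r)$ for $r\in\{5,6,7\}$ and all $n\ge r$. It is then a polynomial in $n$ of degree $r-2$, so the number of reads grows quickly, and the only way to lower it for all of $S_n$ in the worst case is to accept a list. Lists have been studied for words over a fixed alphabet \cite{YB,JLL,JLLD}, but we know of no such study for permutations under the Hamming metric.

Here we determine how many reads a list saves when $n\ge Cr^2$. Let $M(\sigma)$ be the set of points moved by $\sigma$, called its support, and let $D_k$ be the number of derangements of $k$ points. Put
\[
T_k:=\{\sigma\in S_n:|M(\sigma)|\le k\},\qquad\text{so that}\qquad |T_k|=\sum_{j\le k}D_j\binom nj .
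\]
In the \emph{simplicial order}, a set $F$ precedes a set $G$ if $|F|<|G|$, or if $|F|=|G|$ and $\min(F\sd G)\in F$. Order $S_n$ by supports, breaking ties arbitrarily, and let $L_m$ consist of the first $m$ permutations. A binomial coefficient with negative lower index is zero.

\begin{thm}\label{main}
There is an absolute constant $C$ such that the following holds for $r\ge4$, $n\ge Cr^2$ and $3\le m\le|T_{r-2}|$. The maximum $N_m(n,r)$ is attained by the set of centers $L_m$. If the last element of $L_m$ has support $\{x_1<\dots<x_a\}$ and $b=r+1-a$, then
\begin{equation}\label{formula}
N_m(n,r)=|T_{b-1}|+D_b\sum_{j=1}^a\binom{n-x_j}{b+j-1-x_j}+D_r\binom{n-m}{r-m}.
\end{equation}
\end{thm}

The right side of \eqref{formula} is a lower bound for all $n\ge 2r$ (Lemma \ref{constr}). For $m>|T_{r-2}|$, the value of $N_m(n,r)$ follows from Theorem \ref{main} and $N(n,r)$ by symmetry (Remark \ref{rest}). Our constant $C$ is very large and we do not compute it. Substitution in \eqref{formula} gives the following cases.

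\begin{cor}\label{cor}
For $r\ge5$ and $n\ge Cr^2$ we have:
\begin{itemize}
\item[(i)] $N_m(n,r)=|T_{r-2}|+D_{r-1}\binom{n-1}{r-2}+(D_{r-1}+D_r)\binom{n-m}{r-m}$, if $3\le m\le n$;
\item[(ii)] $N_m(n,r)=|T_{r-2}|$, if $(r-1)n\le m\le\binom n2+1$;
\item[(iii)] $N_m(n,r)=|T_{r-2}|-D_{r-2}\binom{n-3}{r-2}$, if $m=\binom n2+2$.
\end{itemize}
\end{cor}

Table \ref{tab} compares these values with those of \cite{A}. A second candidate saves a constant factor. After that, nothing is gained to leading order until $n$ candidates are allowed, and the exponent $r-2$ cannot be improved with $\binom n2$ candidates or fewer.

\begin{table}[h]
\caption{The limit of $N_m(n,r)/n^{r-2}$ as $n\to\infty$}\label{tab}
\begin{tabular}{lccc}
\toprule
List size $m-1$ & $r=5$ & $r=6$ & $r=7$\\
\midrule
$1$ (from \cite{A}) & $32/3$ & $181/12$ & $607/30$\\
$2,\dots,n-1$ & $11/6$ & $53/24$ & $103/40$\\
$n,\dots,\binom n2$ & $1/3$ & $3/8$ & $11/30$\\
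more than $\binom n2$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The hypothesis $n\ge Cr^2$ in Theorem \ref{main} is best possible apart from the value of $C$.

\begin{thm}\label{sharp}
Let $\varepsilon>0$, let $r$ be large in terms of $\varepsilon$, and let $2r\le n\le(1-\varepsilon)r^2$. Then the six balls of radius $r$ centered at the permutations of $\{1,2,3\}$ have a larger intersection than those centered at the elements of $L_6$.
\end{thm}

Theorem \ref{main} can also be read as a result on cross $(n-r)$-intersecting families of permutations: it gives the largest size of one family when the size of the other is prescribed. In the binary cube, the corresponding statement is equivalent to Harper's theorem \cite{Har}, from which the order is taken. For permutations, the closest results concern a single family. Frankl and Deza \cite{FD} found the largest size of a set of diameter $r$ for $n\ge n_0(r)$, and Keller, Kupavskii, Lifshitz and Sheinfeld \cite{KKLS} did so for all $r$ once $n$ exceeds an absolute constant. For two cross $t$-intersecting families, the largest product of sizes is known when $n>2t+800$; see \cite{LYZ} and its references. That range has $r>n/2$.

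Section 3 gives the approximate structure of a large pair of families. It adapts the selection of spread subfamilies from Kupavskii and Zakharov \cite{KZ}, which is also used iteratively in \cite{KKLS}. Section 4 derives the exact values, and Section 5 proves Theorem \ref{sharp}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $I_n$ for the identity and $i^\sigma$ for the image of $i$ under $\sigma$. The \emph{weight} of $\sigma$ is $|M(\sigma)|$. The distance $d(\sigma,\tau)$ is the number of points $i$ with $i^\sigma\ne i^\tau$. It is invariant under left and right multiplication. For $A\subseteq S_n$, put
\[
\Gamma(A):=\{\tau\in S_n: d(\sigma,\tau)\le r\text{ for all }\sigma\in A\}.
\]
Thus $N_m(n,r)=\max_{|A|=m}|\Gamma(A)|$, and $B\subseteq\Gamma(A)$ if and only if $A\subseteq\Gamma(B)$. Recall that $k!/3\le D_k\le k!/2$ for $k\ge2$.

\begin{lem}\label{dist}
If $\sigma,\tau$ have supports $F,G$, then $|F\sd G|\le d(\sigma,\tau)\le|F\cup G|$. If $|F\cap G|\le1$, then $d(\sigma,\tau)=|F\cup G|$.
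\end{lem}
\begin{proof}
We have
\begin{equation}\label{deq}
d(\sigma,\tau)=|F\cup G|-|\{i\in F\cap G:i^\sigma=i^\tau\}|.
\end{equation}
If $i$ lies in the last set, then $i$ and $i^\sigma$ are two points of $F\cap G$.
\end{proof}

Families $\F,\G$ of sets are \emph{cross $q$-intersecting} if $|F\cap G|\ge q$ for all $F\in\F$ and $G\in\G$. We need the Kruskal--Katona theorem \cite{Kru,Kat} in the form due to Hilton.

\begin{lem}\label{KK}
Let $n\ge k+g$. If a family $\F$ of $k$-subsets and a family $\G$ of $g$-subsets of $[n]$ are cross $1$-intersecting, then so are the first $|\F|$ $k$-subsets and the first $|\G|$ $g$-subsets in the simplicial order.
\end{lem}

A family is \emph{shifted} if it is closed under replacing an element of a member by a smaller element outside that member. The usual shifts, applied simultaneously to several families, make all of them shifted. They preserve the sizes of the families and of their members, and every cross $q$-intersection property \cite{Fra}. The next fact is also due to Frankl \cite{Fra}.

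\begin{lem}\label{walk}
Let $\F,\G$ be shifted and cross $q$-intersecting on $[n]$, with $q\ge1$. For all $F\in\F$ and $G\in\G$ there is $y\in[n]$ with $|F\cap[y]|+|G\cap[y]|\ge y+q$.
\end{lem}
\begin{proof}
Take a counterexample with $|F\cap G|$ least, and let $y$ be the $q$th smallest point of $F\cap G$. Some $z<y$ lies outside $F\cup G$. Replace $y$ by $z$ in $F$. The sum changes only at points $y'<y$, where it is at most $y'+q-1$. This gives a counterexample with a smaller intersection.
\end{proof}

We now count $\Gamma(L_m)$. Given $a$ and $b$, let $\kappa(f)$ be the number of $b$-subsets of $[n]$ that meet each of the first $f$ $a$-subsets.

\begin{lem}\label{constr}
Let $n\ge2r$, $a,b\ge2$, $a+b=r+1$ and $|T_{a-1}|<m\le|T_a|$. Put $f=\lceil(m-|T_{a-1}|)/D_a\rceil$. Then
\[
|\Gamma(L_m)|=|T_{b-1}|+D_b\,\kappa(f)+D_r\binom{n-m}{r-m},
\]
which equals the right side of \eqref{formula}. If $a\ge3$, then $\Gamma(L_m)$ is an initial segment of $S_n$.
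\end{lem}
\begin{proof}
The supports of size $a$ in $L_m$ are the first $f$ $a$-sets. By Lemma \ref{dist}, $T_{b-1}\subseteq\Gamma(L_m)\subseteq T_r$, and a permutation of weight $b$ lies in $\Gamma(L_m)$ exactly when its support meets these $f$ sets.

Let $\tau\in T_r$ have weight greater than $b$. If $a\ge3$, then $L_m$ contains a permutation of weight $a-1$ with support disjoint from $M(\tau)$, so $\tau\notin\Gamma(L_m)$. If $a=2$, then $\tau$ has weight $r$. It lies in $\Gamma(L_m)$ exactly when $M(\tau)$ contains all supports of elements of $L_m$, which gives the last term. The sets counted by $\kappa(f)$ are the first $\kappa(f)$ $b$-sets by Lemma \ref{KK}, which proves the final assertion.

A $b$-set $G$ is counted by $\kappa(f)$ if and only if the first $a$-set disjoint from $G$ comes after $\{x_1,\dots,x_a\}$. This means that $G\cap[x_j]=[x_j]\setminus\{x_1,\dots,x_{j-1}\}$ for a unique $j\le a$. Hence $\kappa(f)$ is the sum in \eqref{formula}.
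\end{proof}

\begin{exm}
Let $r=5$, $n\ge10$ and $L_3=\{I_n,(1\ 2),(1\ 3)\}$. Then $\Gamma(L_3)$ consists of $T_3$, the permutations of weight $4$ that move $1$ or both $2$ and $3$, and the permutations of weight $5$ that move $1$, $2$ and $3$. Its size is
\[
|T_3|+9\binom{n-1}3+53\binom{n-3}2=\frac{11}6n^3+17n^2-\frac{1013}6n+310 .
\]
\end{exm}

From here to the end of Section 4, we assume that $r\ge4$ and $n\ge Cr^2$ with $C$ sufficiently large. Thus $n$ is large and $\eta:=r^2/n$ is small. Implied constants are absolute. We often use
\begin{equation}\label{fall}
k!\binom{n'}k\ge(1-4\eta)n^k\ge\tfrac34n^k\qquad(0\le k\le r,\ n'\ge n-3r).
\end{equation}

Identify $\sigma$ with the set $\{(i,i^\sigma):i\in[n]\}$, so that $|\sigma\sd\tau|=2d(\sigma,\tau)$. For any $X\subseteq[n]^2$, put
\[
Q(X,u):=\{\sigma\in S_n:|\sigma\sd X|\le u\},\qquad \Sigma(X,u):=\{\sigma\in S_n:|\sigma\sd X|=u\}.
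\]
A \emph{partial permutation with $s$ holes} is a subset $X$ of a permutation with $|X|=n-s$. In that case $|\sigma\sd X|=2|X\setminus\sigma|+s$. Put
\[
W_{2k}:=n^k,\qquad W_{2k+1}:=(k+1)n^k .
\]
For indices up to $2r$, this sequence is nondecreasing, $W_{u-2}\le W_u/n$, and $W_{2k-1}\le\eta W_{2k}$.

\begin{lem}\label{vol}
Let $X$ be a partial permutation with $s$ holes, and let $u=2k+s\le2r$ for an integer $k\ge0$. Then $|Q(X,u)|\le(2\eta)^{\lfloor s/2\rfloor}W_u\le n^{u/2}$.
\end{lem}
\begin{proof}
An element of $Q(X,u)$ is obtained by deleting $k$ pairs from $X$ and completing the rest. So $|Q(X,u)|\le\varphi(k,s):=n^k(k+s)!/k!$. For $s\le1$ this is $W_u$. For $s\ge2$ we have $\varphi(k,s)/\varphi(k+1,s-2)=(k+s)(k+1)/n\le2\eta$.
\end{proof}

Finally, let $H_k:=\{\sigma\in S_n:|M(\sigma)\setminus\{1\}|\le k\}$, and put
\[
U_{2k}:=T_k=Q(I_n,2k),\qquad U_{2k+1}:=H_k=Q(I_n\setminus\{(1,1)\},2k+1).
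\]
These are the extremal families of \cite{FD}. They are initial segments, with $|U_2|=1$ and $|U_3|=n$. The triangle inequality gives $U_{2r-u}\subseteq\Gamma(U_u)$. For $3\le u\le2r$, \eqref{fall} shows that the elements of largest weight in $U_u$ number at least $W_u/4$. Hence
\begin{equation}\label{Usize}
W_u/4\le|U_u|\le W_u\quad(3\le u\le2r),\qquad |T_k|\le\tfrac34|H_k|\quad(1\le k<r).
\end{equation}

\section{Structure of two large sets within distance $r$}

In this section we show that if $B\subseteq\Gamma(A)$ and $|A||B|$ is large, then substantial parts of $A$ and $B$ lie in sets $Q(X,u)$ and $Q(X,2r-u)$ with the same $X$. For nonempty $A\subseteq S_n$, define $\lambda(A)$ by $|A|=n^{\lambda(A)/2}$. Let $\rad(A)$ be the least $v$ such that some $Q(Y,v)$, $Y\subseteq[n]^2$, contains at least half of $A$. If $\Gamma(A)\neq\varnothing$, then $\rad(A)\le2r$.

For $w\ge8$, a \emph{$w$-core} of $A$ is a pair $(X,u)$ that maximizes $w^{-u}|A\cap\Sigma(X,u)|$ over all $X\subseteq[n]^2$ and all integers $0\le u\le2r$. The maximum is positive.

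\begin{lem}\label{core}
Let $A$ and $\Gamma(A)$ be nonempty, let $(X,u)$ be a $w$-core of $A$, and put $A^*=A\cap\Sigma(X,u)$.
\begin{itemize}
\item[(i)] $X$ is a partial permutation, and its number of holes has the parity of $u$.
\item[(ii)] If $\rad(A)\le\lambda(A)+\Delta$, then
\[
|A|\le4w^{\lambda(A)+\Delta-u}|A^*|\qquad\text{and}\qquad(\sqrt n/w)^{\lambda(A)-u}\le4w^\Delta .
\]
\item[(iii)] If at least half of $A^*$ lies in $Q(Y,v)$, then $u+|X\sd Y|\le v+8(v-u)/w$.
\end{itemize}
\end{lem}
\begin{proof}
If $\sigma\in A^*$ and $e\in\sigma\sd X$, then $\sigma\in\Sigma(X\sd\{e\},u-1)$. By maximality,
\begin{equation}\label{spread}
|\{\sigma\in A^*:e\in\sigma\sd X\}|\le|A^*|/w\qquad\text{for every }e\in[n]^2 .
\end{equation}
So any two pairs of $X$ lie in a common element of $A^*$, and $X$ is a partial permutation. The parity claim holds because $A^*\ne\varnothing$.

For (ii), let $Q(Y,v)$ contain at least half of $A$, with $v=\rad(A)$. By maximality,
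\[
|A|/2\le\sum_{j=0}^v|A\cap\Sigma(Y,j)|\le\sum_{j=0}^vw^{j-u}|A^*|\le2w^{v-u}|A^*|.
\]
This gives the first inequality. The second follows since $|A^*|\le n^{u/2}$ by Lemma \ref{vol}.

For (iii), put $z=|X\sd Y|$ and $\xi(\sigma)=|(\sigma\sd X)\cap(X\sd Y)|$. By \eqref{spread}, the mean of $\xi$ on $A^*$ is at most $z/w$. So some $\sigma\in A^*\cap Q(Y,v)$ has $\xi(\sigma)\le2z/w$, and
\[
v\ge|\sigma\sd Y|=u+z-2\xi(\sigma)\ge u+z-4z/w .
\]
As $w\ge8$, this implies $z\le2(v-u)$. Therefore $u+z\le v+4z/w\le v+8(v-u)/w$.
\end{proof}

A large $w$ makes the error in (iii) small, while a small $w$ makes $A^*$ a large part of $A$. We use the values $\sqrt n/2$, $n^{1/8}$ and $200$ in turn. Each one controls the error for the next.

\begin{lem}\label{mid}
Let $A,B$ be nonempty, with $B\subseteq\Gamma(A)$ and $\lambda(A)+\lambda(B)\ge2r-12$. Then $\rad(A)\le\lambda(A)+20$. Moreover, if $(X,u)$ is an $n^{1/8}$-core of $A$, then $u\ge\lambda(A)-8$ and at least half of $B$ lies in $Q(X,2r-u)$.
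\end{lem}
\begin{proof}
Put $w_1=\sqrt n/2$ and take logarithms to base $2$. If $(Z,z)$ is a $w_1$-core of a nonempty set $E$, then
\begin{equation}\label{all}
\Gamma(E)\subseteq Q(Z,2r-z).
\end{equation}
Indeed, for $\tau\in\Gamma(E)$, Lemma \ref{core}(iii) with $Y=\tau$ and $v=2r$ gives $z+|Z\sd\tau|\le2r+32r/\sqrt n<2r+1$.

Let $\Delta=\max\{1,\ \rad(A)-\lambda(A),\ \rad(B)-\lambda(B)\}$, and let $(Z,z)$ be a $w_1$-core of $A$. Lemma \ref{core}(ii) gives
\begin{equation}\label{ubound}
u\ge\lambda(A)-\Delta/3-1,\qquad z\ge\lambda(A)-\Delta\log n .
\end{equation}
Let $B'$ be any subset of $B$ with $|B'|\ge|B|/2$, and let $(Y,v)$ be a $w_1$-core of $B'$. By \eqref{all} and \eqref{ubound},
\[
\rad(B')\le2r-z\le\lambda(B)+12+\Delta\log n\le\lambda(B')+2\Delta\log n .
\]
Lemma \ref{core}(ii) now gives $v\ge\lambda(B)-3\Delta\log^2n$, so $2r-v-u\le4\Delta\log^2n$. By \eqref{all} applied to $B'$, we have $A\subseteq Q(Y,2r-v)$. Hence Lemma \ref{core}(iii), applied to $(X,u)$, gives
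\[
u+|X\sd Y|\le2r-v+32\Delta n^{-1/8}\log^2n\le2r-v+\Delta/100 .
\]
Since $B'$ meets $\Sigma(Y,v)$, it meets $Q(X,2r-u+\Delta/100)$. As $B'$ was arbitrary, this last set contains more than half of $B$. Therefore
\[
\rad(B)-\lambda(B)\le2r-u+\Delta/100-\lambda(B)\le13+\Delta/3+\Delta/100 .
\]
The same bound holds for $\rad(A)-\lambda(A)$, by interchanging $A$ and $B$. It follows that $\Delta\le20$. The assertions now follow from \eqref{ubound} and $\Delta/100<1$.
\end{proof}

\begin{lem}\label{struct}
Put $c=200^{-21}/4$. Let $B\subseteq\Gamma(A)$ and $|A||B|\ge n^{r-3}$. Then there are a partial permutation $X$ with $s$ holes and an integer $0\le u\le2r$ with $u\equiv s\pmod2$, such that
\[
|A\cap Q(X,u)|\ge c|A|\qquad\text{and}\qquad|B\setminus Q(X,2r-u)|<|B|/n^2 .
\]
\end{lem}
\begin{proof}
We have $\lambda(A)+\lambda(B)\ge2r-6$. Let $(X,u)$ be a $200$-core of $A$, and put $A^*=A\cap\Sigma(X,u)$. By Lemma \ref{mid}, we may use Lemma \ref{core}(ii) with $\Delta=20$. It gives $u\ge\lambda(A)-1$, and then $|A^*|\ge c|A|$.

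Suppose that $B'=B\setminus Q(X,2r-u)$ has at least $|B|/n^2$ elements. Then $\lambda(B')\ge\lambda(B)-4$ and $\lambda(A^*)\ge\lambda(A)-1$, so Lemma \ref{mid} applies to the pair $(B',A^*)$. Let $(Y,v)$ be an $n^{1/8}$-core of $B'$. Then $v\ge\lambda(B)-12$, and at least half of $A^*$ lies in $Q(Y,2r-v)$. Since $2r-v-u\le19$, Lemma \ref{core}(iii) gives
\[
u+|X\sd Y|\le2r-v+152/200 .
\]
Thus $v+|X\sd Y|\le2r-u$, and so $\Sigma(Y,v)\subseteq Q(X,2r-u)$. This is impossible, because $B'$ meets $\Sigma(Y,v)$.
\end{proof}

\section{Exact values of $N_m(n,r)$ for $n\ge Cr^2$}

In this section we first prove that $L_m$ is optimal among sets of centers that lie in a suitable $T_a$ or $H_{a-1}$. We then use Lemma \ref{struct} to reduce Theorem \ref{main} to these cases. The following lemma will handle the elements of $\Gamma(A)$ of unexpectedly large weight.

\begin{lem}\label{sets}
Let $n'\in\{n-1,n\}$, $1\le k\le r$, $2\le b\le r$ and $l\ge1$. Let $h(l)$ be the number of $k$-subsets of $[n']$ that meet $[l]$, and let $\F$ be a family of at least $h(l)/2$ $k$-subsets of $[n']$. Suppose that, for some $q_0\ge2$, a set $G_0\subseteq[n']$ with $|G_0|\le\min\{2r,b+2q_0\}$ meets every member of $\F$ in at least $q_0$ points. Then $l\le b$. Moreover, if $g\le2r$, $q\ge1$ and a family $\G$ of $g$-subsets of $[n']$ is cross $q$-intersecting with $\F$, then
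\[
g!\,|\G|\le2n^{g-2q(l+1)} .
\]
\end{lem}
\begin{proof}
Put $x=k/n'$ and $\delta=|\F|/\binom{n'}k$, and note that $rx\le2\eta$. A random $k$-set contains $j$ given points with probability at most $x^j$. So it meets a given $p$-set in at least $j$ points with probability at most $(3px/j)^j$. Using $G_0$, we get $\delta\le(6bx)^{q_0}<bx/4$. On the other hand,
\[
\delta\ge\tfrac12\bigl(1-(1-x)^l\bigr)\ge\min\{l,b\}\,x/4 .
\]
Hence $l\le b$ and $\delta\ge lx/4$.

After shifting $\F$, $\G$ and $\{G_0\}$ simultaneously, we may assume that $\F$ and $\G$ are shifted. Put $t=4l+7$. A member of $\F$ that meets $[t]$ contains a point of $[t]$ and a different point of $G_0$. Such members have density at most $2rtx^2=O(\eta lx)$ among all $k$-sets. The $k$-sets that meet $[jt]$ in at least $j$ points for some $j\ge2$ have density at most $\sum_{j\ge2}(3tx)^j=O(\eta lx)$. So some $F\in\F$ satisfies $|F\cap[jt]|<j$ for all $j\ge1$.

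Given $G\in\G$, take $y$ from Lemma \ref{walk} and put $j=|F\cap[y]|$. Then $j\ge q$ and $y>jt$, and $G$ misses at most $j$ points of $[y]$. Thus $G$ contains at least $j(t-1)$ points of $[jt]$. Since $g/n'\le n^{-1/2}$, the density of $\G$ among all $g$-sets is at most
\[
\sum_{j\ge q}n^j\,n^{-j(t-1)/2}=\sum_{j\ge q}n^{-2j(l+1)}\le2n^{-2q(l+1)} .\qedhere
\]
\end{proof}

\begin{lem}\label{inside}
Let $a,b\ge2$ and $a+b=r+1$. Let $A\subseteq S_n$ have size $m$, and suppose that either
\begin{itemize}
\item[(i)] $A\subseteq T_a$ and $m>|H_{a-1}|$, or
\item[(ii)] $a\ge3$, $A\subseteq H_{a-1}$ and $m>|T_{a-1}|$.
\end{itemize}
Then $|\Gamma(A)|\le|\Gamma(L_m)|$.
\end{lem}
\begin{proof}
Let $\F$ be the family of supports of size $a$ of elements of $A$, and let $f$ be as in Lemma \ref{constr}. Then $|\F|\ge f$. The supports of size $b$ in $\Gamma(A)$ meet every member of $\F$, so there are at most $\kappa(f)$ of them by Lemma \ref{KK}. If $\Gamma(A)\subseteq T_b$, we are done by Lemma \ref{constr}. Assume therefore that some $\tau_0\in\Gamma(A)$ has weight greater than $b$. Every element of $\Gamma(A)$ has weight at most $2r$.

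(i) For $j\ge0$, let $\G_j$ be the family of supports of size $b+j$ in $\Gamma(A)$. By Lemma \ref{dist}, $\F$ and $\G_j$ are cross $\lceil(j+1)/2\rceil$-intersecting. For $j\ge1$ they are also cross $2$-intersecting. Take $n'=n$ and $k=a$, and let $l$ be least with $f\le h(l)$. Since $m>|H_{a-1}|$, we have $l\ge2$, and so $|\F|>h(l-1)\ge h(l)/2$. Lemma \ref{sets} applies with $G_0=M(\tau_0)$. It gives $l\le b$ and
\[
|\Gamma(A)\setminus T_{b-1}|\le\sum_{j\ge0}2n^{b+j-(j+1)(l+1)}\le4n^{b-l-1}.
\]
Every $b$-set containing $[l]$ is counted by $\kappa(f)$. Hence $D_b\kappa(f)\ge D_b\binom{n-l}{b-l}\ge n^{b-l}/4$ by \eqref{fall}, which proves (i).

(ii) Every member of $\F$ contains $1$. Let $\F'=\{F\setminus\{1\}:F\in\F\}$. We work on the ground set $\{2,\dots,n\}$, with $n'=n-1$ and $k=a-1$. So $h(l)$ now counts the $(a-1)$-subsets that meet $\{2,\dots,l+1\}$, and $h(1)=\binom{n-2}{a-2}$. Let $l\ge1$ be least with $f\le h(l)$.

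At least half of the permutations of weight $a-1$ have support disjoint from $M(\tau_0)$, and none of these lies in $A$. Therefore
\begin{equation}\label{extra}
|\F'|\ge f-1+\frac{D_{a-1}}{2D_a}\binom n{a-1}\ge h(l-1)+\frac n{3a^2}\,h(1)\ge h(l+9).
\end{equation}
The set $\Gamma(L_m)$ contains $H_{b-1}$. It also contains the
\[
K:=D_b\binom{n-1-l}{b-l}
\]
permutations of weight $b$ that fix $1$ and move $2,\dots,l+1$. So it suffices to show that $|\Gamma(A)\setminus H_{b-1}|\le K$.

For $j\ge0$, let $\G_j$ be the family of sets $M(\tau)\setminus\{1\}$ of size $b+j$ with $\tau\in\Gamma(A)$. Each of them comes from at most $(b+j+1)!$ permutations. By Lemma \ref{dist}, $\F'$ and $\G_j$ are cross $\max\{1,\lceil j/2\rceil\}$-intersecting.

Let $j\le2$. A set of size at most $2r$ that meets the first $h(l+9)$ $(a-1)$-sets must contain $2,\dots,l+10$. So \eqref{extra} and Lemma \ref{KK} give
\[
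|\G_j|\le\binom{n-l-10}{b+j-l-9}\le n^{-7/2}\binom{n-1-l}{b-l}.
\]
Here the lower index has been reduced at least seven times, and each reduction contributes a factor at most $r/(n-r)\le n^{-1/2}$. As $(b+3)!\le n^2D_b$, the values $j\le2$ account for at most $K/2$ permutations. This includes the case $K=0$.

If some $\G_j$ with $j\ge3$ is nonempty, any of its members can serve as $G_0$ in Lemma \ref{sets}. Then $l\le b$, so $K\ge n^{b-l}/4$. The values $j\ge3$ then account for at most
\[
\sum_{j\ge3}n\cdot2n^{b+j-j(l+1)}\le4n^{b+1-3l}\le4n^{b-l-1}\le K/2
\]
permutations. This proves (ii).
\end{proof}

\begin{lem}\label{graph}
If $A\subseteq T_2$ and $3\le m=|A|\le n$, then $|\Gamma(A)|\le|\Gamma(L_m)|$.
\end{lem}
\begin{proof}
View the transpositions in $A$ as the edges of a graph. By \eqref{deq}, if $\tau\in\Gamma(A)$ has weight greater than $r$, then $x^\tau=y$ or $y^\tau=x$ for every edge $\{x,y\}$. The weight is at most $r+2$, and if it equals $r+2$, then both equalities hold.

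Suppose that all edges share a vertex. If $I_n\in A$, then $A$ is conjugate to $L_m$. Otherwise this vertex has degree at least $3$, which rules out weights greater than $r$. Then $\Gamma(A)=\Gamma(A\cup\{I_n\})$, and $A\cup\{I_n\}$ contains a conjugate of $L_m$.

Now suppose that no vertex lies in all edges. We have $|\Gamma(L_m)\setminus T_{r-2}|\ge K$, where
\[
K:=D_{r-1}\binom{n-1}{r-2}\ge(r-1)n^{r-2}/4 .
\]
We count the elements of $\Gamma(A)\setminus T_{r-2}$ by weight.
\begin{itemize}
\item Weight $r-1$. The support meets every edge, so it contains one of at most four fixed pairs. This gives at most $4D_{r-1}\binom{n-2}{r-3}$ elements.
\item Weight $r$. The support contains every edge. This gives at most $D_r\binom{n-3}{r-3}\le r^3n^{r-3}$ elements.
\item Weight $r+2$. Here $I_n\notin A$, so there are at least three edges, and they are cycles of $\tau$. This gives at most $n^{r-4}$ elements.
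\item Weight $r+1$, when the graph is not a triangle. Again there are at least three edges, and some three span at least four vertices. These vertices are moved, and three images are prescribed in one of eight ways. This gives at most $8\binom n{r-3}(r-2)!\le8rn^{r-3}$ elements.
\end{itemize}
Each of these bounds is $O(\eta K)$. It remains to consider weight $r+1$ when $A$ consists of the three transpositions of a triangle. Then $\tau$ has a $3$-cycle on the triangle, so there are at most $2D_{r-2}\binom{n-3}{r-2}$ such elements. For $r\ge5$ this is at most $K/2$, because $D_{r-1}\ge4D_{r-2}$. For $r=4$ and this $A$, weight $6$ does not occur, and the weights $3,4,5$ give at most
\[
2(3n-8)+9(n-3)+(n-3)(n-4)=2\binom{n-1}2+11(n-3)
\]
elements. This is exactly $|\Gamma(L_3)\setminus T_2|$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}}:
By Lemma \ref{constr}, only the optimality of $L_m$ remains. Suppose that $|A|=m$ and that $B=\Gamma(A)$ satisfies $|B|>|\Gamma(L_m)|$. Let $u$ be least with $m\le|U_u|$. Then $3\le u\le2r-4$ and $U_{2r-u}\subseteq\Gamma(L_m)$, so
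\[
|A|>|U_{u-1}|,\qquad|B|>|U_{2r-u}| .
\]
By \eqref{Usize}, $|A||B|\ge n^{r-3}$. Hence Lemma \ref{struct} applies to $A$ and $B$ in either order.

First let $u=3$, that is, $m\le n$. Lemma \ref{struct} for $(B,A)$ gives a partial permutation $X$ with $s$ holes and an integer $v\equiv s\pmod 2$ such that
\[
A\subseteq Q(X,v),\qquad|Q(X,2r-v)|\ge cW_{2r-3}/4 .
\]
If $v\le2$, then $|Q(X,v)|\le2$. So $v\ge3$, and Lemma \ref{vol} then forces $v\le4$ and $s\le1$. Thus $v+s=4$, and $A$ lies within distance $2$ of the permutation that extends $X$. After a translation, this contradicts Lemma \ref{graph}.

Now let $u\ge4$. The indices $u-1$ and $2r-u$ have opposite parities. Write the odd one as $2a-1$ and the even one as $2b-2$. Then $a\ge2$, $b\ge3$ and $a+b=r+1$. Rename $A$ and $B$ as $P$ and $R$, in the order for which
\[
|P|>|H_{a-1}|,\qquad|R|>|T_{b-1}| .
\]
Lemma \ref{struct} for $(R,P)$ gives $X$ with $s$ holes and $v\equiv s\pmod 2$ such that
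\begin{equation}\label{two}
|R\cap Q(X,2r-v)|\ge cW_{2b-2}/4,\qquad|P\cap Q(X,v)|>(1-n^{-2})|H_{a-1}| .
\end{equation}
By Lemma \ref{vol}, the first inequality forces $2r-v\ge2b-2$, that is, $v\le2a$, with $s=0$ in case of equality. The second forces $v\ge2a-2$, with $s\le1$ if $v\le2a-1$. If $v=2a-2$, then $s=0$ and $|Q(X,v)|=|T_{a-1}|\le\frac34|H_{a-1}|$, contrary to \eqref{two}. After multiplying on both sides by fixed permutations, two cases remain.

\emph{Case 1: $v=2a$ and $X=I_n$.} Then $|R\cap T_{b-1}|\ge cn^{b-1}/4$. Let $\tau\in P$; its weight is at most $2r$. At most $n^{b-2}+2r^2n^{b-2}\le3\eta n^{b-1}$ elements of $T_{b-1}$ have weight below $b-1$ or have support meeting $M(\tau)$. So some element of $R$ has weight $b-1$ and support disjoint from $M(\tau)$, and Lemma \ref{dist} gives $|M(\tau)|\le a$. Thus $P\subseteq T_a$, and Lemma \ref{inside}(i) gives $|R|\le|\Gamma(L_{|P|})|$.

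\emph{Case 2: $v=2a-1$ and $X=I_n\setminus\{(1,1)\}$.} Then $P$ misses a proportion less than $n^{-2}$ of $H_{a-1}$. Let $\tau\in R$; its weight is at most $2r$. At least $D_a\binom{n-1-2r}{a-1}\ge|H_{a-1}|/4$ elements of $H_{a-1}$ move $1$ and $a-1$ further points, the latter all outside $M(\tau)$. One of these elements lies in $P$, and Lemma \ref{dist} gives $|M(\tau)\setminus\{1\}|\le b-1$. Thus $R\subseteq H_{b-1}$. Lemma \ref{inside}(ii), with $a$ and $b$ interchanged, gives $|P|\le|\Gamma(L_{|R|})|$.

Since $|B|>|\Gamma(L_m)|$, the inequality obtained in either case must be $m\le|\Gamma(L_{|B|})|$, and $B$ is the set shown to lie in $T_a$ or in $H_{b-1}$. Hence $|T_2|<|B|\le|T_{r-1}|$, and $\Gamma(L_{|B|})$ is an initial segment by Lemma \ref{constr}. It therefore contains $L_m$. So $L_{|B|}\subseteq\Gamma(L_m)$, which contradicts $|B|>|\Gamma(L_m)|$.
\qed

\begin{rem}\label{rest}
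By the symmetry of $\Gamma$, we have $N_m(n,r)\ge m'$ if and only if $N_{m'}(n,r)\ge m$. For $r\ge4$ and $n\ge Cr^2$, Theorem \ref{main} gives $N_{|T_2|}(n,r)=|T_{r-2}|$. So for $m>|T_{r-2}|$, the number $N_m(n,r)$ is the largest $m'<|T_2|$ with $N_{m'}(n,r)\ge m$, or $0$ if there is none. Here $N_1(n,r)=|T_r|$, $N_2(n,r)=N(n,r)$, and the remaining values are given by \eqref{formula}.
\end{rem}

\section{A larger intersection for $2r\le n\le(1-\varepsilon)r^2$}

In this section we assume only that $n\ge2r$. We compare $L_6$ with the subgroup $S_3$ of permutations supported in $\{1,2,3\}$.

\medskip
\noindent\textbf{Proof of Theorem \ref{sharp}}:
By Lemma \ref{dist}, every permutation of weight $r$ that moves $1$, $2$ and $3$ lies in $\Gamma(S_3)$. So $|\Gamma(S_3)|\ge D_r\binom{n-3}{r-3}$. By Lemma \ref{constr},
\[
|\Gamma(L_6)|=|T_{r-2}|+D_{r-1}\binom{n-1}{r-2}+(D_{r-1}+D_r)\binom{n-6}{r-6}.
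\]
Put $K=(r-2)!\binom n{r-2}$. The first term is at most $2K$ and the second is at least $(r-1)K/6$, so the first is negligible as $r\to\infty$. Also $D_{r-1}/D_r=(1+o(1))/r$. Hence, uniformly in $n\ge2r$,
\[
\frac{|\Gamma(L_6)|}{|\Gamma(S_3)|}\le(1+o(1))\left(\frac{n^2}{r^2(n-r)}+\frac{r^3}{n^3}\right).
\]
The right side is at most $1/8+o(1)$ for $2r\le n\le r^{3/2}$, and at most $1-\varepsilon+o(1)$ for $r^{3/2}\le n\le(1-\varepsilon)r^2$. It is therefore less than $1$ for large $r$.
\qed

\end{document}
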